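\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nys}{\mathcal{N}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cm}{\mathsf{c}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Nystr\"om Error Without Diminishing Returns:\\
Random Pivoting Is Nearly Optimal Under Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly pivoted Cholesky builds a Nystr\"om approximation one column at a
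time. After exactly $k$ pivots, the ratio of its expected nuclear-norm error
to the best rank-$k$ error has supremum $2^k$ over positive definite matrices.
We prove that this ratio is $O(\log^2k)$ for $K=(L+\gamma I)^{-1}$, where $L$
is symmetric diagonally dominant. The bound is uniform in the dimension, the
shift, the spectrum, and the signs of the entries, and it also covers the
inverse of every Stieltjes matrix. A factor of order $\log k$ is unavoidable.
The error need not have diminishing returns on this class, and the proof does
not use that property. A dimension count reduces the problem to the
mean-square size of the interpolation coefficients, which we control by
exchanging the order of two pivots. As a complement, we show that greedy
selection of $(2+\varepsilon)k$ columns comes within a factor depending only
on $\varepsilon$ of the best rank-$k$ error, for all sign patterns.
\end{abstract}

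\section{Introduction}
\label{sec:introduction}

Let $L\in\R^{n\times n}$ be symmetric diagonally dominant (SDD), so that
$l_{ii}\geq\sum_{j\neq i}|l_{ij}|$ for every $i$, and put
\begin{equation}
  M=L+\gamma I,\qquad K=M^{-1},\qquad \gamma>0.
  \label{eq:MK}
\end{equation}
A set of columns $S\subseteq[n]:=\{1,\ldots,n\}$ determines a Nystr\"om
approximation, a positive semidefinite residual, and an error:
$$
  \Nys_S(K)=K_{:,S}K_{S,S}^{-1}K_{S,:},\qquad
  R_S=K-\Nys_S(K),\qquad
  \E(S)=\|R_S\|_*=\tr R_S.
$$
We compare this error with the smallest nuclear-norm error of any rank-$k$
approximation,
$$
  \tau_k(K)=\sum_{i>k}\lambda_i(K),\qquad
  \lambda_1(K)\geq\cdots\geq\lambda_n(K).
$$

Problem~4.6 of the Simons workshop report \cite{Amsel} asks whether $\E$ has
diminishing returns. The purpose of that question is to justify selecting
columns one at a time. Colbrook \cite{Colbrook} showed that diminishing returns
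can fail for SDD matrices, already in dimension three. This leaves the
underlying question open: are sequential selection rules accurate for the
matrices \eqref{eq:MK}?

We consider two such rules. Both start from $S_0=\emptyset$ and set
$S_{j+1}=S_j+s_{j+1}$, where $S+u$ abbreviates $S\cup\{u\}$. Our main subject
is \emph{randomly pivoted Cholesky} (RPCholesky) \cite{CETW}, which draws
$s_{j+1}=u$ with probability $p_u(S_j)$, where
\begin{equation}
  p_u(S)=\frac{R_S(u,u)}{\E(S)}.
  \label{eq:rule}
\end{equation}
Its first $k$ steps use only the diagonal of $K$, the $k$ selected columns,
and $O(nk^2)$ further operations. The second rule is \emph{greedy selection},
or nuclear maximisation \cite{FL}, which takes any $u\notin S_j$ minimising
$\E(S_j+u)$.

Our results hold for a class larger than \eqref{eq:MK}. For a real symmetric
matrix $M$, let $\bar M$ have diagonal entries $m_{ii}$ and off-diagonal
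entries $-|m_{ij}|$, and define
$$
  \D=\{M=M^{\T}:\ \bar M\succ0\}.
$$
These are the symmetric $H$-matrices with positive diagonal, and $\bar M$ is
the \emph{comparison matrix}. They are positive definite because
$x^{\T}Mx\geq|x|^{\T}\bar M|x|$. The class contains every $M$ in
\eqref{eq:MK}. It also contains every Stieltjes matrix, that is, every
positive definite matrix with nonpositive off-diagonal entries. We write
$h_k=\sum_{i=1}^k1/i$, with $h_0=0$, and use natural logarithms.

\begin{theorem}[Accuracy of sequential selection]
\label{thm:main}
Let $M\in\D$ have order $n$, let $K=M^{-1}$, and let $1\leq k<n$.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item After exactly $k$ pivots, RPCholesky satisfies
  \begin{equation}
    \Ex\,\E(S_k)\leq144\,(3+\log k)^2\,\tau_k(K).
    \label{eq:main}
  \end{equation}
  \item The factor multiplying $\tau_k(K)$ in \eqref{eq:main} cannot be
  replaced by a number smaller than $1+h_k$, even for matrices of the form
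  \eqref{eq:MK}.
  \item For $2k<m\leq n$, greedy selection satisfies
  $$
    \E(S_m)\leq\frac{2}{1-\sqrt{2k/m}}\;\tau_k(K).
  $$
\end{enumerate}
\end{theorem}

Part (a) is the main result. RPCholesky does not use $k$, so
\eqref{eq:main} applies at each rank of a single run. The proof passes through
a stability estimate of independent interest. The Nystr\"om approximation
reconstructs the unselected coordinates from the selected ones with the matrix
\begin{equation}
  P_S=K_{S^{\cm},S}K_{S,S}^{-1}.
  \label{eq:P}
\end{equation}
We show that, for each fixed index $z$, the squared norm of the column of
$P_{S_j}$ labelled $z$ has expectation $O(\log(j+1))$, where the column is
counted as zero if $z\notin S_j$.

RPCholesky is the positive semidefinite form of the adaptive sampling of
Deshpande and Vempala \cite{DV}. Chen, Epperly, Tropp, and Webber proved that
$\Ex\,\E(S_k)\leq2^k\tau_k(K)$ for every positive semidefinite $K$
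\cite[Lemma~5.5]{CETW}, and Colbrook and Stepaniants \cite{CS} show that $2^k$
is the exact supremum. Much better bounds are known when the number of pivots
exceeds the comparison rank \cite{CETW}, and those of Epperly \cite{Epperly}
are nearly optimal in that regime. With exactly $k$ columns, volume sampling
achieves the factor $k+1$, and no selection rule does better on general
matrices \cite{DRVW}. Smaller factors for volume sampling are known under
assumptions on the spectrum \cite{DKM}. Theorem~\ref{thm:main} makes no such
assumption, and every positive spectrum occurs in $\D$.

Earlier work on the matrices \eqref{eq:MK} centres on diminishing returns.
That property holds for Stieltjes matrices \cite{FG}, and it gives greedy
guarantees for Gaussian free fields and inverse Laplacians \cite{FL,MS}.
Jain, Seth, and Tomar \cite{JST} classify the sign patterns that guarantee it.
They also prove that a relative dominance margin $\delta$ gives the sharp
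submodularity ratio $\delta/(1+\delta)$, which vanishes with the margin. The
argument of Nemhauser, Wolsey, and Fisher \cite{NWF} behind these guarantees
controls the gain $\tr K-\E(S)$. The resulting error bounds contain an
additive multiple of $\tr K$, which can be arbitrarily large compared with
$\tau_k(K)$. (The multiplicative error bound stated in \cite[Theorem~9]{MS}
does not follow from that argument.) The spectral bounds for greedy selection
in \cite{FL} likewise require a number of columns that grows with
$\log(\tr K/\tau_k(K))$.

The model for part (a) is the $O(\log k)$ guarantee of Arthur and
Vassilvitskii \cite{AV} for $k$-means++, and our potential function is adapted
from Dasgupta's version of their proof \cite{Dasgupta}. That proof counts the
samples that fall in clusters which have already been sampled. A best
rank-$k$ approximation supplies no clusters, and interpolation can amplify the
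discarded part of the spectrum at every step. The new ingredients are a matrix
substitute for this count and a bound on the amplification. To our knowledge,
\eqref{eq:main} is the first subexponential bound for RPCholesky without
oversampling on this class, even when $L$ is a graph Laplacian.

Section~\ref{sec:comparison} collects the facts about $\D$ that we need.
Section~\ref{sec:reduction} reduces the error bound to stability of
interpolation, and Section~\ref{sec:stability} proves stability and completes
part (a). Section~\ref{sec:consequences} proves parts (b) and (c) and treats
singular Laplacians.

\section{Schur complements and the comparison matrix}
\label{sec:comparison}

We begin with identities that hold for every positive definite $M$. Write
$M[T]$ for a principal submatrix and set $N_S=K[S]^{-1}$. Rows and columns of
submatrices keep their original labels. The residual $R_S$ is
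$M[S^{\cm}]^{-1}$ padded with zeros; see, for example,
\cite[Theorem~2.1]{Colbrook}. For $u\notin S$, block inversion gives
\begin{equation}
  R_{S+u}=R_S-\frac{R_Se_ue_u^{\T}R_S}{R_S(u,u)},\qquad
  N_S=M[S]-M_{S,S^{\cm}}M[S^{\cm}]^{-1}M_{S^{\cm},S},
  \label{eq:schur}
\end{equation}
and, with $z$ denoting any element of $S$,
\begin{equation}
\begin{gathered}
  N_{S+u}(u,u)=\frac1{R_S(u,u)},\qquad
  N_{S+u}(u,z)=-\frac{P_S(u,z)}{R_S(u,u)},\\
  N_{S+u}(z,z)=N_S(z,z)+\frac{P_S(u,z)^2}{R_S(u,u)}.
\end{gathered}
\label{eq:border}
\end{equation}
Each pivot subtracts a positive semidefinite matrix of rank one from the
residual. Hence
\begin{equation}
  R_{S'}\preceq R_S,\qquad
  \E(S')\geq\tau_{|S'|-|S|}(R_S)\qquad(S\subseteq S').
  \label{eq:lower}
\end{equation}

The sets selected by RPCholesky form a Markov chain. Given $S_j=S$, the later
pivots are those of RPCholesky applied to $M[S^{\cm}]^{-1}$. For $S\neq[n]$,
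\eqref{eq:rule} and \eqref{eq:schur} give the usual one-step identity
\begin{equation}
  \Ex[\E(S_{j+1})\mid S_j=S]=\E(S)-g(S),\qquad
  g(S)=\frac{\tr R_S^2}{\tr R_S}.
  \label{eq:onestep}
\end{equation}
For $\nu>0$, the effective dimension of the residual satisfies
\begin{equation}
  d_\nu(S):=\tr\!\left(R_S(R_S+\nu I)^{-1}\right)
  \geq\frac{\E(S)}{g(S)+\nu}.
  \label{eq:jensen}
\end{equation}
This is Jensen's inequality for $\lambda\mapsto1/(\lambda+\nu)$, with weights
proportional to the eigenvalues of $R_S$.

The hypothesis $M\in\D$ enters through the next lemma. Its comparison
inequalities are classical \cite{BP}, and the proof uses the walk expansion
familiar from Gaussian graphical models \cite{MJW}. We write $\bar R_S$ and
$\bar N_S$ for the matrices formed from $\bar M$ in place of $M$. Absolute
values of matrices, and the symbol $\leq$ between matrices, are entrywise.

\begin{lemma}[Comparison]
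\label{lem:comparison}
Let $M\in\D$. Every principal submatrix of $M$ lies in $\D$, and the following
hold.
\begin{enumerate}[label=\textup{(\alph*)}]
  \item We have $|R_S|\leq\bar R_S$, and every entry of $\bar R_S$ is
  nonincreasing in $S$.
  \item For $z\in S$ and $u\in S\setminus\{z\}$,
  $$
    N_S(z,z)\geq\bar N_S(z,z)>0,\qquad |N_S(u,z)|\leq-\bar N_S(u,z).
  $$
  The quantity $-\bar N_S(u,z)$ is nonincreasing in $S\supseteq\{u,z\}$.
  \item If $D$ is diagonal and nonnegative, then $G=(K+D)^{-1}$ satisfies
  $G\preceq2\diag(G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion is immediate from the definition. We prove (a) by a
Neumann series and deduce the other parts from it. Write $M=\Delta-C$, where
$\Delta=\diag(M)$, so that $\bar M=\Delta-|C|$. The nonnegative symmetric
matrix $\Delta^{-1/2}|C|\Delta^{-1/2}$ has largest eigenvalue, and hence
spectral radius, less than one. For every $T\subseteq[n]$, the series
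$$
  M[T]^{-1}=\sum_{l\geq0}\left(\Delta[T]^{-1}C[T]\right)^l\Delta[T]^{-1}
$$
therefore expresses each entry as an absolutely convergent sum over walks in
$T$. The corresponding entry of $\bar M[T]^{-1}$ is the sum of the absolute
values of the same terms. This proves (a).

By \eqref{eq:schur}, for all $u,z\in S$,
$$
  N_S(u,z)=m_{uz}-\sum_{x,y\notin S}m_{ux}R_S(x,y)m_{yz},\qquad
  \bar N_S(u,z)=\bar m_{uz}-\sum_{x,y\notin S}|m_{ux}|\bar R_S(x,y)|m_{yz}|.
$$
Part (b) follows from (a) and $\bar N_S\succ0$.

For (c), continuity allows us to assume that $D\succ0$. Put $E=D^{-1}$. Then
$$
  G=E-E(M+E)^{-1}E,\qquad
  \bar G:=(\bar M^{-1}+D)^{-1}=E-E(\bar M+E)^{-1}E.
$$
Part (a), applied to $M+E$, gives $G_{zz}\geq\bar G_{zz}$ and
$|G_{uz}|\leq-\bar G_{uz}$ for $u\neq z$. Thus
$x^{\T}(2\diag(G)-G)x\geq|x|^{\T}\bar G|x|\geq0$ for every $x$.
\end{proof}

\section{The reduction to interpolation coefficients}
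\label{sec:reduction}

In this section and the next, $M\in\D$ and $(S_j)$ is generated by RPCholesky.
For each index $z$, define
$$
  \kappa_z(S)=
  \begin{cases}N_S(z,z),&z\in S,\\0,&z\notin S,\end{cases}
  \qquad
  \mu_z(S)=
  \begin{cases}\sum_{u\notin S}P_S(u,z)^2,&z\in S,\\1,&z\notin S.\end{cases}
$$
Fix $1\leq k<n$. The spectral decomposition gives $K=A+Z$, where
$A,Z\succeq0$, the rank of $A$ is $k$, and $\tr Z=\tau_k(K)$. Set
\begin{equation}
  W(S)=2\sum_zZ_{zz}\kappa_z(S),\qquad
  Y(S)=2\sum_zZ_{zz}\mu_z(S).
  \label{eq:WY}
\end{equation}
Informally, $W$ bounds the number of pivots that have been spent on the tail
$Z$, and $Y$ measures that tail after amplification by interpolation. The
following lemma makes this precise.

\begin{lemma}[Dimension count]
\label{lem:count}
Let $|S|=j<k$. For every $\nu>0$,
\begin{equation}
  d_\nu(S)\leq k-j+W(S)+\frac{Y(S)}{\nu}.
  \label{eq:count}
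\end{equation}
Moreover, $W$ is nondecreasing in $S$, and
\begin{equation}
  \Ex[W(S_{j+1})-W(S_j)\mid S_j=S]=\frac{Y(S)}{\E(S)}.
  \label{eq:drift}
\end{equation}
\end{lemma}

\begin{proof}
We evaluate one trace in two ways. Let $T=S^{\cm}$, let $D$ be diagonal with
entries $0$ on $S$ and $\nu$ on $T$, and put $G=(K+D)^{-1}$. The Schur
complement of $K[S]$ in $K+D$ is $R_S[T]+\nu I$, so
$$
  G[T]=(R_S[T]+\nu I)^{-1}\preceq\nu^{-1}I,\qquad
  G[S]=N_S+P_S^{\T}G[T]P_S.
$$
It follows that $G_{zz}\leq\kappa_z(S)+\mu_z(S)/\nu$ for every $z$, and that
$$
  \tr(GK)=n-\nu\tr G[T]=j+d_\nu(S).
$$
The matrix $G^{1/2}AG^{1/2}$ has rank $k$ and is at most $I$, so
$\tr(GA)\leq k$. Lemma~\ref{lem:comparison}(c) gives
$$
  \tr(GZ)\leq2\sum_zG_{zz}Z_{zz}\leq W(S)+Y(S)/\nu.
$$
Adding these two bounds proves \eqref{eq:count}.

Now let $u\notin S$. By \eqref{eq:border}, the difference
$\kappa_z(S+u)-\kappa_z(S)$ equals $P_S(u,z)^2/R_S(u,u)$ if $z\in S$, equals
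$1/R_S(u,u)$ if $z=u$, and is zero otherwise. It is nonnegative, and its
average under \eqref{eq:rule} is $\mu_z(S)/\E(S)$. This proves
\eqref{eq:drift}.
\end{proof}

With this lemma in place of a clustering, the potential argument for
$k$-means++ can be carried out.

\begin{proposition}[Reduction to stability]
\label{prop:reduction}
If $\Ex\,\mu_z(S_j)\leq\beta$ for every $z$ and every $0\leq j<k$, then
$$
  \Ex\,\E(S_k)\leq24\,(2+h_{k-1})\,\beta\,\tau_k(K).
$$
\end{proposition}

\begin{proof}
We follow a potential through the first $k-1$ pivots and treat the last pivot
separately. Write $\E_j,W_j,Y_j,g_j$ for the values at $S_j$, and $\Ex_j$ for
expectation conditional on $S_j$. By \eqref{eq:WY},
$\Ex Y_j\leq2\beta\tau_k(K)$ for $j<k$. Define
$$
  \Phi_j=\frac{2W_j\E_j}{k-j+2W_j},\qquad 0\leq j<k,
$$
so that $\Phi_0=0$.

Suppose that $r=k-j\geq2$. If $W_j>0$ and $\nu>Y_j/W_j$, then
\eqref{eq:jensen} and \eqref{eq:count} give $\E_j/(g_j+\nu)\leq r+2W_j$.
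Letting $\nu\downarrow Y_j/W_j$, we obtain
\begin{equation}
  W_j(\E_j-g_j)\leq W_j\E_j\,\frac{r-1+2W_j}{r+2W_j}+Y_j.
  \label{eq:decay}
\end{equation}
This also holds if $W_j=0$. Since $W_{j+1}\geq W_j$ and $\E_{j+1}\leq\E_j$,
$$
  \Phi_{j+1}\leq\frac{2W_j\E_{j+1}+2(W_{j+1}-W_j)\E_j}{r-1+2W_j}.
$$
Equations \eqref{eq:onestep}, \eqref{eq:drift}, and \eqref{eq:decay} now yield
$$
  \Ex_j\Phi_{j+1}
  \leq\frac{2W_j(\E_j-g_j)+2Y_j}{r-1+2W_j}
  \leq\Phi_j+\frac{4Y_j}{r-1}.
$$
Summation over $0\leq j\leq k-2$ gives
\begin{equation}
  \Ex\,\Phi_{k-1}\leq8h_{k-1}\beta\tau_k(K).
  \label{eq:potential}
\end{equation}

Now let $j=k-1$. If $W_j\geq1/4$, then $\E_k\leq\E_j\leq3\Phi_j$. Otherwise
take $\nu>4Y_j$, let $\rho_1\geq\rho_2\geq\cdots$ be the eigenvalues of
$R_{S_j}$, and put $x_i=\rho_i/(\rho_i+\nu)$. By \eqref{eq:count},
$\sum_ix_i\leq3/2$. In particular $x_2\leq3/4$, and
$$
  \E_j-\rho_1=\nu\sum_{i\geq2}\frac{x_i}{1-x_i}
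  \leq\nu\,\frac{3/2-x_2}{1-x_2}\leq3\nu.
$$
By \eqref{eq:onestep},
$\Ex_j\E_k\leq(\E_j^2-\rho_1^2)/\E_j\leq2(\E_j-\rho_1)\leq6\nu$, and we let
$\nu\downarrow4Y_j$. In both cases,
$$
  \Ex_{k-1}\E_k\leq3\Phi_{k-1}+24Y_{k-1}.
$$
Taking expectations and using \eqref{eq:potential} completes the proof.
\end{proof}

\section{Why interpolation is stable}
\label{sec:stability}

Fix an index $z$. The quantity $\mu_z(S)$ can be of order $n$, so we must show
that $z$ is unlikely to be selected when its coefficients would be large.
Signs cause a further difficulty. A new pivot can remove a cancellation and
increase $|P_S(u,z)|$. We therefore use a monotone majorant, with one factor
taken from $\bar M$ and the other from $M$.

For $S\not\ni z$ and $u\notin S+z$, define
\begin{equation}
  b_u(S)=\bar N_{S+z+u}(u,z)^2\,R_{S+z}(u,u),\qquad
  w_u(S)=b_u(S)\,R_{S+z}(u,u).
  \label{eq:bw}
\end{equation}
Set $b_u(S)=w_u(S)=0$ for $u\in S+z$. We also put
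$$
  w(S)=\sum_uw_u(S),\qquad c(S)=\bar N_{S+z}(z,z)>0,
$$
and $\theta_u(S)=1-c(S)/c(S+u)$ for $u\notin S+z$. When $\bar M$ is a grounded
graph Laplacian, $c(S)$ is the effective conductance from $z$ to $S$ and the
ground.

\begin{lemma}[Exchange of two pivots]
\label{lem:exchange}
The functions $b_u$ and $w_u$ are nonincreasing in $S$, and
$\mu_z(S+z)\leq w(S)$. For $u\notin S+z$,
\begin{equation}
  c(S+u)\geq c(S)+b_u(S)
  \label{eq:capacity}
\end{equation}
and
\begin{equation}
  p_z(S)\,w_u(S)\leq p_u(S)\,\theta_u(S).
  \label{eq:exchange}
\end{equation}
In particular, $0\leq\theta_u(S)<1$ and $p_z(S)w(S)\leq1$.
\end{lemma}

\begin{proof}
The factors in \eqref{eq:bw} are nonnegative and nonincreasing, by
Lemma~\ref{lem:comparison}(b) and \eqref{eq:lower}. The same lemma and
\eqref{eq:border} give
$$
  P_{S+z}(u,z)^2=N_{S+z+u}(u,z)^2R_{S+z}(u,u)^2\leq w_u(S),
$$
so $\mu_z(S+z)\leq w(S)$. Applying \eqref{eq:border} to $\bar M$ and then
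using Lemma~\ref{lem:comparison}(a), we find
$$
  c(S+u)-c(S)=\bar N_{S+z+u}(u,z)^2\,\bar R_{S+z}(u,u)\geq b_u(S).
$$
This is \eqref{eq:capacity}. Finally, compute the determinant of
$R_S[\{z,u\}]$ by pivoting in the two possible orders:
$$
  R_S(z,z)R_{S+z}(u,u)=R_S(u,u)R_{S+u}(z,z)
  =\frac{R_S(u,u)}{N_{S+u+z}(z,z)}\leq\frac{R_S(u,u)}{c(S+u)}.
$$
Multiplying by $b_u(S)/\E(S)$ and using \eqref{eq:capacity} proves
\eqref{eq:exchange}. Summing over $u$ gives $p_z(S)w(S)\leq1$.
\end{proof}

To apply the lemma, we split according to the step at which $z$ is selected.
Fix $1\leq j<n$. For $S\not\ni z$ with $|S|=i<j$, let
$$
  F_u(S)=\Ex\!\left[w_u(S_j\setminus\{z\})\mid S_{i+1}=S+z\right].
$$
Monotonicity gives $F_u(S)\leq w_u(S)$. Since $\mu_z(S_j)=1$ when
$z\notin S_j$, the Markov property gives
\begin{equation}
  \Ex\,\mu_z(S_j)\leq1+\sum_{i=0}^{j-1}
  \Ex\Bigl[\one_{\{z\notin S_i\}}\,p_z(S_i)
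  \sum_{u\notin S_i+z}F_u(S_i)\Bigr].
  \label{eq:split}
\end{equation}
This already replaces $2^k$ by a polynomial.

\begin{corollary}[A polynomial bound]
\label{cor:polynomial}
For every $M\in\D$ and $1\leq k<n$, we have
$\Ex\,\E(S_k)\leq48k^2\tau_k(K)$.
\end{corollary}

\begin{proof}
Each expectation on the right of \eqref{eq:split} is at most one, and
$\mu_z(\emptyset)=1$. Apply Proposition~\ref{prop:reduction} with $\beta=k$
and use $2+h_{k-1}\leq2k$.
\end{proof}

We now use the polynomial bound to improve itself. By \eqref{eq:exchange}, a
step contributes to \eqref{eq:split} at most the expected relative growth of
$c$. The polynomial bound shows that only $O(\log(j+1))$ doublings of $c$
matter at step $j$.

\begin{theorem}[Stability of interpolation]
\label{thm:stability}
For every $M\in\D$, every index $z$, and every $1\leq j<n$,
$$
  \Ex\,\mu_z(S_j)\leq13+6\log j.
$$
\end{theorem}

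\begin{proof}
We divide the terms of \eqref{eq:split} into three groups. Put
$$
  \tau=\tau_{j-1}(K),\qquad Q=48j^2,\qquad \Lambda=jQ^2,\qquad
  f(S)=\frac{w(S)}{c(S)}.
$$
Since $w$ is nonincreasing,
\begin{equation}
  f(S+u)\leq(1-\theta_u(S))f(S)\leq f(S).
  \label{eq:f}
\end{equation}
Consider a pair $(S,u)$ with $z\notin S$, $|S|<j$, and $u\notin S+z$. Call it
\emph{late} if $f(S)\leq\tau/j$, \emph{early} if $f(S+u)>\Lambda\tau$, and
\emph{intermediate} otherwise.

\emph{Late pairs.} By \eqref{eq:lower}, $\E(S)\geq\tau$. Also
$R_S(z,z)=1/N_{S+z}(z,z)\leq1/c(S)$. If $f(S)\leq\tau/j$, then
$$
  p_z(S)\sum_uF_u(S)\leq p_z(S)w(S)\leq\frac{f(S)}{\tau}\leq\frac1j.
$$
Late pairs therefore contribute at most $1$ to \eqref{eq:split}.

\emph{Intermediate pairs.} By \eqref{eq:exchange}, their contribution is at
most
$$
  \Ex\sum_{i\in J}\theta_{s_{i+1}}(S_i),
$$
where $J$ is the random set of $0\leq i<j$ such that $z\notin S_{i+1}$,
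$f(S_i)>\tau/j$, and $f(S_{i+1})\leq\Lambda\tau$. We bound the sum along each
path. By \eqref{eq:f}, $J$ is empty or is an interval $\{i_0,\ldots,i_1\}$.
The terms $i_0$ and $i_1$ are each at most one. For $i_0<i<i_1$, both $f(S_i)$
and $f(S_{i+1})$ lie in $(\tau/j,\Lambda\tau]$, and
$$
  \theta_{s_{i+1}}(S_i)\leq-\log\!\left(1-\theta_{s_{i+1}}(S_i)\right)
  \leq\log\frac{f(S_i)}{f(S_{i+1})}.
$$
These bounds telescope. Intermediate pairs contribute at most
$2+\log(j\Lambda)$.

\emph{Early pairs.} If $(S,u)$ is early, then \eqref{eq:capacity} gives
$$
  b_u(S)\leq c(S+u)=\frac{w(S+u)}{f(S+u)}\leq\frac{w(S)}{\Lambda\tau}.
$$
Whenever $S_j\supseteq S+z$, monotonicity of $b_u$ gives
$w_u(S_j\setminus\{z\})\leq b_u(S)R_{S_j}(u,u)$. Write $i=|S|$ and
$l=j-1-i$. Summing over $u$ and using $p_z(S)w(S)\leq1$, we obtain
$$
  p_z(S)\sum_{u:\,(S,u)\text{ early}}F_u(S)
  \leq\frac{\Ex[\E(S_j)\mid S_{i+1}=S+z]}{\Lambda\tau}
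  \leq\frac{Q\,\tau_l(R_{S+z})}{\Lambda\tau}
  \leq\frac{Q\,\tau_l(R_S)}{\Lambda\tau}.
$$
The middle inequality is Corollary~\ref{cor:polynomial} for $l$ pivots,
applied to $M[(S+z)^{\cm}]\in\D$, whose order $n-i-1$ exceeds $l$. It is
trivial if $l=0$. The last inequality follows from $R_{S+z}\preceq R_S$.

By \eqref{eq:lower}, $\tau_l(R_{S_i})\leq\E(S_{j-1})$ along every path. A
second application of Corollary~\ref{cor:polynomial}, trivial if $j=1$, gives
$\Ex\,\E(S_{j-1})\leq Q\tau$. Early pairs therefore contribute at most
$jQ^2/\Lambda=1$.

Adding the three contributions to the leading term in \eqref{eq:split} gives
$$
  \Ex\,\mu_z(S_j)\leq5+\log(j\Lambda)=5+2\log48+6\log j\leq13+6\log j,
$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)}]
Theorem~\ref{thm:stability} allows $\beta=6(3+\log k)$ in
Proposition~\ref{prop:reduction}, and $2+h_{k-1}\leq3+\log k$.
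\end{proof}

\section{Lower bounds, graph Laplacians, and greedy selection}
\label{sec:consequences}

One logarithm in \eqref{eq:main} is necessary. As in the lower bound for
$k$-means++ \cite{AV}, each step has a small chance of spending its pivot on
the tail.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Take $n=k+1$ and $K=\diag(1,\ldots,1,\varepsilon)$ with $0<\varepsilon<1$.
This has the form \eqref{eq:MK} with $\gamma=1/2$, and
$\tau_k(K)=\varepsilon$. The last index remains unselected after $k$ steps
with probability
$$
  \prod_{r=1}^k\frac{r}{r+\varepsilon}=1-h_k\varepsilon+O(\varepsilon^2).
$$
The error is $\varepsilon$ on this event and $1$ otherwise. Thus
$\Ex\,\E(S_k)/\tau_k(K)\to1+h_k$ as $\varepsilon\downarrow0$.
\end{proof}

Since \eqref{eq:main} is uniform in $\gamma$, the shift can be removed. For a
positive definite SDD matrix $L$, this follows at once by continuity. For a
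graph Laplacian, the limit has an electrical form. Let
$R_{\mathrm{eff}}(u,S)$ be the effective resistance between a vertex $u$ and a
nonempty vertex set $S$.

\begin{corollary}[Resistance sampling]
\label{cor:laplacian}
Let $0=\omega_1<\omega_2\leq\cdots\leq\omega_n$ be the Laplacian eigenvalues
of a connected graph with positive edge weights. Choose one vertex uniformly,
and choose each later vertex with probability proportional to its effective
resistance to the set already chosen. Then, for $1\leq k<n$,
$$
  \sum_{i>k}\frac1{\omega_i}
  \leq\Ex\sum_uR_{\mathrm{eff}}(u,S_k)
  \leq144\,(3+\log k)^2\sum_{i>k}\frac1{\omega_i}.
$$
\end{corollary}

\begin{proof}
Let $L$ be the Laplacian and let $\gamma\downarrow0$ in \eqref{eq:MK}. Since
$\gamma K\to\one\one^{\T}/n$, the first pivot becomes uniform. For nonempty
$S$, the matrix $L[S^{\cm}]$ is positive definite, and the diagonal entries of
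its inverse are $R_{\mathrm{eff}}(u,S)$. The later transition probabilities
and errors therefore converge to those in the statement. Pass to the limit in
\eqref{eq:lower} and \eqref{eq:main}.
\end{proof}

\begin{remark}
\label{rem:star}
The logarithm in Theorem~\ref{thm:stability} is also necessary. Apply
resistance sampling to the unweighted star with centre $z$ and $d$ leaves. If
the first $i\geq0$ pivots are leaves, then the next is $z$ with probability
$1/(1+(d-i)(i+1))$. If $z\in S_j$, then $\mu_z(S_j)=d-j+1$ in the limit
$\gamma\downarrow0$. Hence $\Ex\,\mu_z(S_j)\to1+h_j$ as $d\to\infty$.
\end{remark}

We finish with greedy selection, for which no analogue of \eqref{eq:main}
holds with exactly $k$ columns. Let $L$ be the Laplacian of the star with
three leaves, listed with its centre first. The matrix $M=DLD+\gamma I$, with
$D=\diag(\varepsilon^{-1/2},1,1,1)$, is Stieltjes. As $\gamma\downarrow0$,
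selecting the centre leaves error $3$, whereas selecting a leaf leaves error
$4+\varepsilon$. Greedy selection thus takes the centre first, and its error
after three steps tends to $1$. The three leaves give error at most
$\varepsilon/3$, so the ratio is unbounded.

A constant amount of oversampling repairs this, whatever the signs. The reason
is that the effective dimension of $K$ limits the number of large greedy
gains.

\begin{lemma}[Counting greedy gains]
\label{lem:gains}
Let $M\in\D$, let $S_0,\ldots,S_n$ be selected greedily, and put
$\delta_j=\E(S_j)-\E(S_{j+1})$. For $\nu>0$ and $0\leq t\leq n$,
\begin{equation}
  \sum_{j<t}\left(\frac{\delta_j}{\delta_j+\nu}\right)^2+d_\nu(S_t)
  \leq2d_\nu(\emptyset).
  \label{eq:gains}
\end{equation}
\end{lemma}

\begin{proof}
After scaling $M$, we may assume that $\nu=1$. We factor $(M+I)^{-1}$ in the
greedy order and charge each step to one column of the factor. Write
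$R_j=R_{S_j}$ and $X_j=R_j(R_j+I)^{-1}$. The matrix $X_j$ is
$(M+I)[S_j^{\cm}]^{-1}$ padded with zeros, so it is a residual for $M+I$.
With $s=s_{j+1}$, we have $X_j-X_{j+1}=\ell_j\ell_j^{\T}$, where
$$
  \ell_j=\frac{X_je_s}{\sqrt{X_j(s,s)}}
  =\sqrt{X_j(s,s)}\,\left(e_s-X_{j+1}Me_s\right).
$$
Form $\bar\ell_j$ from $\bar M$ in the same way and in the same order.
Lemma~\ref{lem:comparison}(a), applied to $M+I$ and the last expression, gives
$|\ell_j|\leq\bar\ell_j$. Therefore
$$
  \sum_{j<n}\ell_j\ell_j^{\T}=X_0,\qquad
  \sum_{j<n}|\ell_j||\ell_j|^{\T}\leq(\bar M+I)^{-1}.
$$
The vector $v=\bar M^{-1}\one$ is positive, and
$(\bar M+I)^{-1}v\leq(\bar M+I)^{-1}(v+\one)=v$. Hence the diagonal matrices
$D_j$ with entries $D_j(u,u)=(v^{\T}|\ell_j|)\,|\ell_j(u)|/v_u$ satisfy
$\sum_jD_j\preceq I$. By Cauchy--Schwarz,
\begin{equation}
  \Bigl(\sum_u|\ell_j(u)|\,|y_u|\Bigr)^2\leq y^{\T}D_jy
  \qquad(y\in\R^n).
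  \label{eq:cs}
\end{equation}
In particular, $D_j\succeq\ell_j\ell_j^{\T}$. The numbers
$\psi_j=\tr((D_j-\ell_j\ell_j^{\T})K)$ are thus nonnegative, and
\begin{equation}
  \sum_{j<n}\psi_j\leq\tr((I-X_0)K)=\tr X_0.
  \label{eq:budget}
\end{equation}

Fix $j$ and omit it from the notation. The greedy rule says that
$\|Re_u\|^2\leq\delta R(u,u)$ for all $u$, with equality at $u=s$. The
triangle inequality and \eqref{eq:cs}, with $y_u=\sqrt{R(u,u)}$, give
$\|R\ell\|^2\leq\delta\tr(DR)$. Since $R\preceq K$,
\begin{equation}
  \psi+\|\ell\|^2\geq\ell^{\T}(R^2/\delta-R+I)\ell
  =\frac{e_s^{\T}X^2(R^2/\delta-R+I)e_s}{X(s,s)}.
  \label{eq:progress}
\end{equation}
Put $q=\delta/(1+\delta)$. For $\lambda\geq0$ and $x=\lambda/(1+\lambda)$, we
claim that
\begin{equation}
  x^2(\lambda^2/\delta-\lambda+1)\geq q^2(x+\lambda^2/\delta-\lambda).
  \label{eq:scalar}
\end{equation}
This is clear at $\lambda=0$. Otherwise, the difference of the two sides,
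multiplied by $(1+\lambda)^2/\lambda$, equals
$$
  \frac{(\lambda-\delta)^2(\lambda+q(1+\lambda))}{\delta(1+\delta)}
  +\frac{(1+2\delta)\lambda-\delta^2}{(1+\delta)^2}
  \geq\frac{\lambda^2+\lambda}{(1+\delta)^2}\geq0,
$$
where we used $\lambda+q(1+\lambda)\geq q$. Apply \eqref{eq:scalar} to the
eigenvalues of $R$. Because $e_s^{\T}(R^2/\delta-R)e_s=0$, the right side of
\eqref{eq:progress} is at least $q^2$. Summing over $j<t$, and using
\eqref{eq:budget} and $\sum_{j<t}\|\ell_j\|^2=\tr X_0-\tr X_t$, proves
\eqref{eq:gains}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(c)}]
The gains need not decrease, so we work at the smallest one. Let
$\delta=\delta_t=\min_{j<m}\delta_j>0$, where $t<m$, and choose $\nu>0$ so that
$q=\delta/(\delta+\nu)=\sqrt{2k/m}$. The greedy gain is at least the average
gain, so $g(S_t)\leq\delta$. By \eqref{eq:jensen} and \eqref{eq:gains},
$$
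  \E(S_t)\leq(\delta+\nu)\left(2d_\nu(\emptyset)-tq^2\right).
$$
Each of the next $m-t$ steps lowers the error by at least
$\delta\geq(\delta+\nu)q^2$. Since $d_\nu(\emptyset)\leq k+\tau_k(K)/\nu$,
$$
  \E(S_m)\leq(\delta+\nu)\left(2k+\frac{2\tau_k(K)}{\nu}-mq^2\right)
  =\frac{2\tau_k(K)}{1-q},
$$
which is the stated bound.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Diminishing returns depends on the signs around cycles \cite{Colbrook,JST},
but the guarantees in Theorem~\ref{thm:main} do not. Diagonal dominance
supplies two other properties. Schur complements are bounded by twice their
diagonals, which separates the effect of the spectral tail into contributions
from single indices. Their off-diagonal entries also have monotone majorants,
which keeps each contribution from growing exponentially. Together these
properties lower the worst-case factor for RPCholesky from $2^k$ to
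$O(\log^2k)$.

Two questions remain. First, we have not determined the exact order of the
worst-case factor, which lies between $\log k$ and $\log^2k$, and we have not
optimised the constants. We expect $\log k$ to be correct. By
Remark~\ref{rem:star}, it cannot be reached by improving
Theorem~\ref{thm:stability} alone. A proof would have to show that the two
logarithmic losses do not occur together. Second, the arguments use exact
pivot probabilities and scalar diagonal dominance. Versions for estimated
diagonals and for block diagonally dominant matrices would bring matrix-free
implementations and vector-valued problems within their scope.

\medskip
\noindent\textbf{AI declaration.} The proofs and the text of this paper were
produced by an AI system.

\end{document}
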